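# Convergence and Critical Step Size of Asynchronous Interference Pricing in Multi-channel Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the dual asynchronous distributed pricing (DADP) algorithm of Huang, Berry and Honig for power control over $K\ge2$ channels. Its convergence was known when the users change their power prices in unison and all other updates settle between two changes. We remove both requirements for utilities with relative risk aversion in $[1,2]$. Suppose that each power price changes at most once per slot, and that delays and gaps between updates are at most $\tau$ slots. Then the powers converge geometrically to the optimum for normalized step sizes up to $1/(1600K\tau\Lambda^2)$, whatever the number of users. Here $\Lambda$ is an integer bound on the ratio of interference plus noise to noise. A two-channel example shows that the order $1/(\tau\Lambda^2)$ is optimal for $\tau\ge2$ and large $\Lambda$. Unbounded delays are also covered, under a condition on sums of step sizes.

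## I. Introduction

When transmitters share several frequency bands, each must divide a limited power among them, and each choice affects the other users through interference. Huang, Berry and Honig [1] proposed to coordinate these choices with two kinds of prices. An *interference price*, broadcast by each user for each channel, reports the marginal harm caused by interference. A private *power price*, adjusted with a step size $\kappa$, enforces the user's power budget. The resulting scheme is the DADP algorithm.

Theorem 2 of [1] states that, for small $\kappa$, this algorithm maximizes the total utility under two timing assumptions:

- A1) All users change their power prices at the same instants.
- A2) The powers and interference prices reach a fixed point after each such change.

That theorem also requires positive minimum powers, and relative risk aversion in a proper subinterval of $[1,2]$. Its authors expected that A1 could be weakened, and they observed convergence without A2 in simulations.

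We prove convergence of the same algorithm without A1 or A2. We allow outdated information, zero minimum powers and the whole interval $[1,2]$. The step size condition is explicit, and it depends on the channel gains and the number of users only through $\Lambda$. We also show that its order in $\tau$ and $\Lambda$ cannot be improved. In particular, if A2 is simply deleted, no positive bound on $\kappa$ suffices for all schedules.

Later work on interference pricing has mostly treated other update rules. These include one user at a time with current prices [3], damped parallel best responses [4], gradient projection with bounded delays [5], and maximization of a lower bound on the sum rate [6]. They cover utilities that we do not, but they do not analyze the DADP iteration.

Asynchronous dual methods converge when the objective is separable and the subproblems are solved exactly [7], [8]. With inexact solutions, [9] obtains convergence to a neighborhood of the optimum. The primal-dual methods of [10], [11] allow coupled objectives, but they regularize the Lagrangian and require agreement on the dual variables. Time-scale separation has been removed for multi-path routing [12], and by stochastic approximation [13]. Our setting differs in that (i) the objective is coupled, (ii) the power updates are undamped and no user waits for another, and (iii) a constant step size gives the exact optimum.

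Several of our tools are known. The logarithmic change of variables is used in [2], and the monotonicity of the updates is from [1]. Enclosing an asynchronous iteration in boxes is standard [14]. So is bounding a monotone system through the extremes of its input, which underlies the small-gain results of [15], [16]. Our descent and rate arguments follow the pattern of [7], [14], [17], and the counterexample uses the familiar instability of switching between stable oscillators [18]. The main new ingredient is a global energy inequality (Lemma 2), which controls the enclosing boxes with no factor depending on the number of users.

Section II gives the model. We state the convergence theorem in Sect. III and the matching example in Sect. IV, and conclude in Sect. V. Proofs are in the Appendix.

## II. Multi-channel Networks

There are $M$ users and $K\ge2$ channels. On channel $k$, the gain from transmitter $i$ to receiver $j$ is $h_{ij}^k\ge0$, with $h_{ii}^k>0$, and the noise power is $n_0^k>0$. The interference plus noise and the signal-to-interference plus noise ratio (SINR) of user $i$ are
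$$I_i^k(p)=n_0^k+\sum_{j\ne i}h_{ji}^kp_j^k,\qquad \gamma_i^k(p)=\frac{h_{ii}^kp_i^k}{I_i^k(p)}.$$
Each power $p_i^k$ lies in $\mathcal P_i=[P_i^{\min},P_i]\setminus\{0\}$, where $P_i$ is the user's budget and $0\le KP_i^{\min}<P_i$. The problem is
$$\max_{p_i^k\in\mathcal P_i}\ u_{\rm tot}(p)=\sum_{i,k}u_i^k(\gamma_i^k(p))\quad\text{subject to}\quad\sum_kp_i^k\le P_i\ \text{ for all } i.\tag{P}$$

Throughout, every utility is *Type I* in the sense of [1]. That is, on the range of SINRs produced by powers in the sets $\mathcal P_j$, it is twice continuously differentiable, $u'>0$, and the relative risk aversion satisfies
$$r(\gamma)=-\gamma u''(\gamma)/u'(\gamma)\in[1,2].$$
Examples are $\log\gamma$ and $-1/\gamma$. Put $w(\gamma)=\gamma u'(\gamma)$. Then $w$ is nonincreasing and $\gamma w(\gamma)$ is nondecreasing. If $P_i^{\min}=0$, the utility tends to $-\infty$ at zero power, so excluding zero loses nothing.

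Let $\Lambda$ be an integer such that $I_i^k(p)\le\Lambda n_0^k$ for all $i$, $k$ and all powers in the sets $\mathcal P_j$. Define
$$\theta_i=\min_k\inf_\gamma w_i^k(\gamma)>0,\qquad Q_i=\frac{KP_i^2}{\theta_i},$$
where the infimum is over the SINR range. For the utility $\theta_i\log\gamma$, this $\theta_i$ is the usual weight.

### A. The DADP Algorithm

We number the update instants $t=0,1,\dots$. At each instant some variables are updated, and the others keep their values. A tilde marks information that may be outdated, each component possibly by a different amount.

1. INITIALIZATION: Choose $p_i^k(0)\in\mathcal P_i$, $\pi_i^k(0)\ge0$ and $\mu_i(0)\ge0$.
2. POWER PRICE UPDATE: With $e_i(t)=\sum_kp_i^k(t)-P_i$, set
$$\mu_i(t+1)=[\mu_i(t)+\kappa_i(t)e_i(t)]^+.$$
3. POWER UPDATE: Set
$$p_i^k(t+1)=\arg\max_{x\in\mathcal P_i}\ u_i^k\Big(\frac{h_{ii}^kx}{I_i^k(\tilde p)}\Big)-x\Big(\sum_{j\ne i}h_{ij}^k\tilde\pi_j^k+\tilde\mu_i\Big).$$
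4. INTERFERENCE PRICE UPDATE: Set
$$\pi_i^k(t+1)=w_i^k(\gamma_i^k(\tilde p))/I_i^k(\tilde p).$$

Here $\kappa_i(t)\ge0$, and $\kappa_i(t)=0$ when user $i$ does not update its power price. The algorithm in [1] is the case of a common constant step size and no delays.

We assume that every power and interference price is updated infinitely often, and that old information is eventually discarded. There are then times $0=t_0<t_1<\cdots$ that divide the schedule into *rounds* $[t_n,t_{n+1})$ with two properties:

- Every power and interference price is updated in each round.
- An update in round $n\ge1$ reads only values held at time $t_{n-1}$ or later.

Fix any such division. Rounds may be arbitrarily long, and are used only in the analysis.

## III. Convergence Analysis of the DADP Algorithm

### A. Main Result

**Theorem 1:** In the network of Sect. II, with Type I utilities, suppose that for every user $i$:

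a) $\sum_t\kappa_i(t)=\infty$, and

b) from some round on, the step sizes $\kappa_i(t)$ in any $16\Lambda$ consecutive rounds sum to at most $1/(100Q_i\Lambda)$.

Then Problem P has a unique solution. From every initialization the powers converge to it, and all prices converge. If the sums in (b) are also bounded below by a positive constant, the powers converge geometrically in the number of rounds.

Different users may thus change their power prices at unrelated rates, and many times between two power updates.

Call a schedule *$\tau$-bounded* if its instants can be grouped into consecutive slots so that:

- each power price is updated at most once per slot;
- every variable is updated at least once in any $\tau$ consecutive slots;
- no update reads a value from more than $\tau$ slots earlier.

Taking $\tau$ slots as a round gives the following.

**Corollary 1:** Under any $\tau$-bounded schedule, the powers converge geometrically to the optimum if each user has a constant step size
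$$0<\kappa_i\le\frac{\theta_i}{1600\,KP_i^2\,\tau\Lambda^2}.\tag{1}$$
They also converge to the optimum if each user takes step size $1/n$ at its $n$th power price update. This rule needs no knowledge of $\tau$ or $\Lambda$.

If instead each user changes its power price at most once in any $16\Lambda$ consecutive rounds, Theorem 1 permits $\kappa_i=1/(100Q_i\Lambda)$. This is a finite replacement for A2. Unlike the bound in [1, Appendix B], it does not vanish as the minimum powers tend to zero.

The proof of Theorem 1 is in Appendix E. It rests on the results of the next two subsections.

### B. Fixed Power Prices

Call $\ell=(i,k)$ a *link*, and write $\mu_\ell,P_\ell,\theta_\ell$ for the values belonging to its user. Let $g_{m\ell}$ be the cross gain from link $m$ to link $\ell$, taken as zero if $m=\ell$ or the channels differ. With $n_\ell=n_0^k$, write
$$I_\ell=n_\ell+\sum_mg_{m\ell}p_m,\qquad c_\ell=\sum_mg_{\ell m}\pi_m.$$
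The state is $z=(y,q)$, where $y_\ell=\log p_\ell$ and $q_\ell=-\log\pi_\ell$. It ranges over the closed convex set $\mathcal Z$ given by $p_\ell\in\mathcal P_i$ and $q_\ell\in\mathbb R$. Put $\epsilon=1/\Lambda$ and
$$N(z)=\max\{(1-\epsilon/2)\|y\|_\infty,\ \|q\|_\infty\}.$$
For vectors indexed by users, put
$$\|v\|^2=\sum_iQ_iv_i^2,\qquad\|v\|_*^2=\sum_i\frac{v_i^2}{Q_i},\qquad|v|_{\max}=\max_i\frac{P_i|v_i|}{\theta_i}.$$

We use a comparison map $z^+=\mathcal T_\mu z$, defined for $\mu\ge0$. Every link first computes its power update from $z$ and $\mu$. It then computes its interference price from its *new* power and its *old* interference.

**Lemma 1:**

(a) In the variables $z$, updates 3 and 4 are nondecreasing and 1-Lipschitz in the maximum norm. Update 3 is nonincreasing in $\mu$.

(b) $N(\mathcal T_\mu z-\mathcal T_{\mu'}z')\le(1-\epsilon/4)N(z-z')+|\mu-\mu'|_{\max}$.

(c) $\mathcal T_\mu$ has a unique fixed point $\hat z(\mu)$, which is Lipschitz in $\mu$. Its powers $\hat p(\mu)$ uniquely maximize $L(p,\mu)=u_{\rm tot}(p)-\sum_i\mu_i(\sum_kp_i^k-P_i)$ over $p_i^k\in\mathcal P_i$.

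The power prices descend the dual function in a Euclidean norm. Passing to that norm from Lemma 1(b) would cost a factor $\sqrt M$, which the next lemma avoids.

Fix $\mu^\circ\ge0$, and mark values at $z^\circ=\hat z(\mu^\circ)$ with a circle. Let $\psi(x)=\cosh x-1$ and
$$A_\ell=p_\ell^\circ(c_\ell^\circ+\mu_\ell^\circ),\qquad B_\ell=\pi_\ell^\circ I_\ell^\circ\ge\theta_\ell.$$
Define
$$V(z)=\sum_\ell\Big[\max\{A_\ell,B_\ell\}\,\psi(y_\ell-y_\ell^\circ)+B_\ell\,\psi(q_\ell-q_\ell^\circ)\Big],\qquad U=\sqrt{2V}.$$
Since $(p_\ell-p_\ell^\circ)^2=2p_\ell p_\ell^\circ\psi(y_\ell-y_\ell^\circ)$, the Cauchy–Schwarz inequality gives
$$\frac1{Q_i}\Big(\sum_k|p_i^k-p_i^{k\circ}|\Big)^2\le2\theta_i\sum_k\psi(y_i^k-y_i^{k\circ}).\tag{2}$$
The right sides sum over $i$ to at most $U(z)^2$.

**Lemma 2:** For all $z\in\mathcal Z$ and $\mu\ge0$, the state $z^+=\mathcal T_\mu z$ satisfies
$$V(z^+)\le(1-\epsilon)V(z)+\sum_\ell(\mu_\ell^\circ-\mu_\ell)\,p_\ell^+\sinh(y_\ell^+-y_\ell^\circ),\tag{3}$$
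and consequently
$$U(z^+)\le(1-\epsilon/2)U(z)+2\cosh\big(N(z^+-z^\circ)\big)\,\|\mu-\mu^\circ\|.\tag{4}$$

The dual function $D(\mu)=L(\hat p(\mu),\mu)$ is a maximum of affine functions whose active slope is continuous. It is therefore convex and continuously differentiable, with $\partial_iD(\mu)=P_i-\sum_k\hat p_i^k(\mu)$.

**Lemma 3:**

(a) $\|\nabla D(\mu)-\nabla D(\mu')\|_*\le4\Lambda\|\mu-\mu'\|$ for all $\mu,\mu'\ge0$.

(b) Given $\mu^\circ\ge0$, let $\mathcal A=\{i:\partial_iD(\mu^\circ)=0\}$. There is $\beta>0$ such that, for all $\mu\ge0$ near $\mu^\circ$,
$$\langle\nabla D(\mu)-\nabla D(\mu^\circ),\mu-\mu^\circ\rangle\ge\beta\sum_{i\in\mathcal A}(\mu_i-\mu_i^\circ)^2.$$

### C. Moving Power Prices

Discard round 0 and the rounds before condition (b) of Theorem 1 takes effect. Group the remaining rounds into *blocks* of $16\Lambda$ rounds, with block $n\ge0$ starting at time $T_n$. Put $\mu^n=\mu(T_n)$, $\Delta_i(t)=\mu_i(t+1)-\mu_i(t)$, and
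$$v_i^n=\sum_{T_n\le t<T_{n+1}}|\Delta_i(t)|,\qquad E_i^n=\max_{T_n\le t<T_{n+1}}\sum_k|p_i^k(t)-\hat p_i^k(\mu^n)|.$$
The next result takes the place of A2. It bounds the error in the powers by the recent movement of the power prices.

**Proposition 1:** Under condition (b) of Theorem 1, $\mu(t)$ is bounded, and for some constant $C$ independent of $n$,
$$\|E^n\|_*\le Ce^{-2n}+17\Lambda\sum_{j=0}^n2^{j-n}\|v^j\|.\tag{5}$$

## IV. A Two-user Network

Take $M=K=2$, $u_i^k=\log\gamma$, $P_i=1$ and $P_i^{\min}=1/4$. Let the noise powers and direct gains be 1, and the cross gains $\Lambda-1$. This network satisfies the utility and power assumptions of [1, Theorem 2]. Corollary 1 gives convergence for $0<\kappa\le1/(3200\tau\Lambda^2)$.

**Theorem 2:** There are absolute constants $C_0,\Lambda_0>0$ with the following property. For all integers $\Lambda\ge\Lambda_0$ and $\tau\ge2$, and the step size
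$$\kappa=\frac{C_0}{\tau(\Lambda+1)^2},$$
there are an initialization and a $\tau$-bounded schedule for which the powers in this network do not converge. The schedule has no delays, and both users update their power prices simultaneously in every slot.

The proof is in Appendix F. Thus, over two-channel networks, (1) is optimal up to an absolute constant for $\tau\ge2$ and $\Lambda\ge\Lambda_0$. The schedule satisfies A1, so the failure is due to dropping A2. Letting $\tau\to\infty$ gives arbitrarily small step sizes that fail in one fixed network.

For comparison, under A1 and A2 the algorithm is gradient projection on $D$, and Lemma 3(a) permits step sizes of order $1/\Lambda$. In the present network the optimum is then repelling once $\kappa\ge16/(\Lambda+1)$ (Appendix F). Replacing A2 by an arbitrary $\tau$-bounded schedule therefore costs a factor of order $\tau\Lambda$ in the step size.

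## V. Conclusions

For Type I utilities, the DADP algorithm reaches the optimum without synchronized power prices and without waiting for the powers to settle, provided its step sizes satisfy Theorem 1. For two channels and $\tau$-bounded schedules, the critical normalized step size has order $1/(\tau\Lambda^2)$ when $\tau\ge2$ and $\Lambda$ is large.

We have not shown that the factor $K$ in (1) is necessary, and the constants are not optimized. The bounds concern the worst schedule, so they do not account for the much larger step size used with a regular schedule in the simulations of [1].

## Appendix

### A. Proof of Lemma 1

Extend each utility to $(0,\infty)$ by holding $r$ constant on each side of its SINR range. This changes no update. Fix a link, omit its index, and put $\xi=\log I$ and $\zeta=-\log(c+\mu)$.

Since $d\log w=(1-r)\,d\log\gamma$, the price rule, as a function of the link's own power and its interference, satisfies
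$$dq=(r-1)\,dy+(2-r)\,d\xi.\tag{6}$$
The power rule solves $w(\gamma)=p(c+\mu)$ and clips the solution to $\mathcal P_i$. It equals $P_i$ whenever $c+\mu\le\theta_i/P_i$. Where clipping is inactive, differentiation and (6) give
$$dy^+=\frac{r-1}r\,d\xi+\frac1r\,d\zeta,\qquad dq^+=\frac1r\,d\xi+\frac{r-1}r\,d\zeta.\tag{7}$$
Where it is active, $dy^+=0$ and $dq^+=(2-r)\,d\xi$. Along a segment in $(z,\mu)$ the outputs are Lipschitz and one of these formulas holds almost everywhere, so it suffices to bound differentials.

The differential $d\xi$ is a nonnegative combination of the $dy_m$, with total weight $1-n/I\le1-\epsilon$. The differential $d\zeta$ is a nonnegative combination of the $dq_m$ with total weight at most 1, minus $d\mu/(c+\mu)$. As $1\le r\le2$, this proves (a).

For (b), write $N=N(dz)$. Then $|d\xi|\le(1-\epsilon/2)N$, because $1-\epsilon\le(1-\epsilon/2)^2$. Where clipping is inactive, $1/(c+\mu)=p^+/w\le P_i/\theta_i$, so $|d\zeta|\le N+|d\mu|_{\max}$. Since $1/r\ge1/2$, in both cases
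$$|dy^+|\le N+|d\mu|_{\max},\qquad|dq^+|\le(1-\epsilon/4)N+|d\mu|_{\max}.$$
This proves (b).

The contraction theorem now gives a unique fixed point, Lipschitz in $\mu$. When the interference prices are computed from $p$, we have $\partial L/\partial p_\ell=w_\ell/p_\ell-c_\ell-\mu_\ell$. Fixed points therefore correspond exactly to the Karush–Kuhn–Tucker points of $L(\cdot,\mu)$. These are its maximizers, because $L$ is concave in $y$: each $\log\gamma_\ell$ is concave in $y$, and $x\mapsto u_\ell(e^x)$ is increasing and concave. ∎

### B. Proof of Lemma 2

Fix a link and omit its index. Put
$$a=y^+-y^\circ,\quad b=q^+-q^\circ,\quad s=\log\frac I{I^\circ},\quad s'=\log\frac{c+\mu^\circ}{c^\circ+\mu^\circ}.$$
If $A=0$, then $c\equiv0$ and $\mu^\circ=0$, and we take $s'=0$. Let $w^+=\pi^+I$. Then
$$w^+=Be^{s-b},\qquad p^+(c+\mu^\circ)=Ae^{s'+a}.$$
The first-order optimality conditions for $p^+$ and $p^\circ$ give, respectively,
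$$\big(w^+-p^+(c+\mu)\big)\sinh a\ge0,\qquad(A-B)\sinh a=|A-B|\,|\sinh a|\ge|A-B|\,\psi(a).$$

The product $p\pi$ is a constant multiple of $\gamma w(\gamma)$, which is nondecreasing in $\gamma$, while $w$ is nonincreasing. Since $a-b=\log(p^+\pi^+/p^\circ\pi^\circ)$, it follows that $(w^+-B)(\sinh a-\sinh b)\le0$. Adding the two optimality conditions and using this inequality,
$$|A-B|\psi(a)\le B(e^{s-b}-1)\sinh b-A(e^{s'+a}-1)\sinh a+(\mu^\circ-\mu)p^+\sinh a.$$
The function $x\mapsto\psi(\log x)=(x+1/x)/2-1$ is convex, so
$$(e^{x-x'}-1)\sinh x'\le\psi(x)-\psi(x').$$
Apply this with $(x,x')=(s,b)$ and with $(x,x')=(s',-a)$. Since $A+|A-B|\ge\max\{A,B\}$, we get
$$\max\{A,B\}\psi(a)+B\psi(b)\le B\psi(s)+A\psi(s')+(\mu^\circ-\mu)p^+\sinh a.\tag{8}$$

By Cauchy–Schwarz,
$$(I_\ell-I_\ell^\circ)^2\le(I_\ell-n_\ell)\sum_mg_{m\ell}\frac{(p_m-p_m^\circ)^2}{p_m}.$$
Hence
$$B_\ell\psi(s_\ell)=\pi_\ell^\circ\frac{(I_\ell-I_\ell^\circ)^2}{2I_\ell}\le(1-\epsilon)\,\pi_\ell^\circ\sum_mg_{m\ell}\,p_m^\circ\,\psi(y_m-y_m^\circ).$$
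The same argument applied to $c_\ell$ gives
$$A_\ell\psi(s_\ell')\le p_\ell^\circ\sum_mg_{\ell m}\,\pi_m^\circ\,\psi(q_m-q_m^\circ).$$
Sum these bounds over $\ell$. The coefficient of $\psi(y_m-y_m^\circ)$ is $(1-\epsilon)p_m^\circ c_m^\circ\le(1-\epsilon)A_m$. The coefficient of $\psi(q_m-q_m^\circ)$ is $\pi_m^\circ(I_m^\circ-n_m)\le(1-\epsilon)B_m$. With (8), this proves (3).

Finally, $|\sinh a|=\cosh(a/2)\sqrt{2\psi(a)}$ and $|a|/2\le N(z^+-z^\circ)$. By Cauchy–Schwarz, the last sum in (3) is at most $F\,U(z^+)$, where $F=\cosh(N(z^+-z^\circ))\|\mu-\mu^\circ\|$. Thus
$$U(z^+)^2\le(1-\epsilon)U(z)^2+2F\,U(z^+),$$
which implies (4). ∎

### C. Proof of Lemma 3

Apply (3) with $z=z^+=\hat z(\mu)$. The identity $p\sinh a=p-p^\circ+p\,\psi(a)$ gives
$$\epsilon V\le\langle\nabla D(\mu)-\nabla D(\mu^\circ),\mu-\mu^\circ\rangle+|\mu-\mu^\circ|_{\max}V.$$
By (2), $\|\nabla D(\mu)-\nabla D(\mu^\circ)\|_*\le U$. Hence, if $|\mu-\mu^\circ|_{\max}\le\epsilon/2$,
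$$\frac\epsilon4U^2\le\langle\nabla D(\mu)-\nabla D(\mu^\circ),\mu-\mu^\circ\rangle\le U\|\mu-\mu^\circ\|.\tag{9}$$
This proves (a) for nearby points, and subdividing a segment proves it in general.

For $i\in\mathcal A$, the powers $p_i^{k\circ}$ are positive and sum to $P_i$. Since $K\ge2$ and $KP_i^{\min}<P_i$, one of them, on a link $\ell$, is interior to $\mathcal P_i$. It remains interior for $\mu$ near $\mu^\circ$, so $\mu_i=(\partial u_{\rm tot}/\partial p_\ell)(\hat p(\mu))$. This derivative is locally Lipschitz in $p$. By (2), $|\mu_i-\mu_i^\circ|$ is thus at most a constant times $U$, and (9) gives (b). ∎

### D. Proof of Proposition 1

Here and in Appendix E, $C$ denotes constants that may depend on the network and the trajectory, but not on the block indices.

*1) Boundedness:* For $x\in[P_i/K,P_i]$, the marginal utility of power is bounded above by some $\lambda_i$, uniformly in the channel and the interference. A power update that reads $\tilde\mu_i>\lambda_i$ returns at most $P_i/K$. Consequently, if $t$ lies in round $n\ge2$ and $\mu_i>\lambda_i$ throughout $[t_{n-2},t]$, then $e_i(t)\le0$.

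During an excursion above $\lambda_i$, the price $\mu_i$ can therefore rise only in the first three rounds that the excursion meets. Condition (b) and $|e_i|\le KP_i$ now give $\mu(t)\le\mu^{\max}$ for some vector $\mu^{\max}$.

Choose $R\ge0$ with $z(0)\ge\hat z(\mu^{\max})-R\mathbf 1$, reading a zero initial price as $q=+\infty$. By Lemma 1(a), every update preserves this lower bound. Also $y_\ell\le\log P_\ell$, and $q_\ell\le\log(\Lambda n_\ell/\theta_\ell)$ after its first update. So there are $z^{\min},z^{\max}\in\mathcal Z$ with $z^{\min}\le z(t)\le z^{\max}$ for all $t\ge T_0$.

*2) Comparison:* Suppose that $z(t)\le Z$ and $\mu(t)\ge\nu$ on $[t_j,\bar t\,]$, where $Z\in\mathcal Z$ and $\nu\ge0$. We claim that
$$z(t)\le\mathcal T_\nu Z\quad\text{on }[t_{j+4},\bar t\,].\tag{10}$$
Power updates from round $j+1$ on read only values that obey the assumed bounds. From time $t_{j+2}$ on, the powers are therefore below those of both $Z$ and $\mathcal T_\nu Z$.

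An interference price update from round $j+3$ on reads only such powers. Its own power is below that of $\mathcal T_\nu Z$, and its interference is below that of $Z$. By (6), its output $q_\ell$ is below that of $\mathcal T_\nu Z$. Every interference price has had such an update by time $t_{j+4}$, which proves (10).

Fix $n$ and take $\mu^\circ=\mu^n$. For $m<n$, let $\nu^m$ be the componentwise minimum of $\mu(t)$ on $[T_m,T_{n+1}]$. Define
$$Z^0=z^{\max},\qquad Z^{m+1}=(\mathcal T_{\nu^m})^{4\Lambda}Z^m.$$
Repeated use of (10) shows that $z(t)\le Z^n$ throughout block $n$.

Put $\eta=1/100$. Condition (b) gives $|v^j|_{\max}\le\eta\epsilon$, so
$$|\nu^m-\mu^\circ|_{\max}\le\eta\epsilon(n-m+1),\qquad\|\nu^m-\mu^\circ\|\le\sum_{j=m}^n\|v^j\|.\tag{11}$$

*3) Maximum norm estimate:* By Lemma 1(b) and (11), each application of $\mathcal T_{\nu^m}$ multiplies the positive part of $N(\,\cdot-z^\circ)-4\eta(n-m+1)$ by at most $1-\epsilon/4$. So $4\Lambda$ applications at least halve it. By induction, $Z^m$ and all iterates from $Z^m$ to $Z^{m+1}$ satisfy
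$$N(\,\cdot-z^\circ)\le4\eta(n-m+3)+C2^{-m}.$$
Choose $m_0$, independent of $n$, with $C2^{-m_0}\le4\eta$. For $m_0\le m<n$, the right side is at most $(n-m)/5$.

*4) Energy estimate:* For these $m$, applying (4) $4\Lambda$ times gives
$$U(Z^{m+1})\le e^{-2}U(Z^m)+4\Lambda e^{(n-m)/5}\sum_{j=m}^n\|v^j\|.$$
Since $\mu(t)$ is bounded, $U(Z^{m_0})\le C$ uniformly in $n$. For every integer $b\ge0$,
$$\sum_{d\ge\max\{1,b\}}e^{-2(d-1)+d/5}\le3\cdot2^{-b}.$$
Unrolling the recursion therefore gives, for $n\ge m_0$,
$$U(Z^n)\le Ce^{-2n}+12\Lambda\sum_{j=0}^n2^{j-n}\|v^j\|.$$

Starting from $z^{\min}$ and using maxima of $\mu(t)$ gives, in the same way, a lower bound $\underline Z^n\le z(t)$ that satisfies the same estimate. On an interval, $\psi$ is at most the sum of its endpoint values. Hence (2) yields
$$\|E^n\|_*^2\le U(Z^n)^2+U(\underline Z^n)^2.$$
As $12\sqrt2<17$, this proves (5). The cases $n<m_0$ are absorbed in $C$. ∎

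### E. Proof of Theorem 1

*1) Descent:* Let $S_n=\sum_i\sum_{T_n\le t<T_{n+1}}\Delta_i(t)e_i(t)$. Every term is nonnegative, and $|\Delta_i(t)|\le\kappa_i(t)|e_i(t)|$. Cauchy–Schwarz and condition (b) give
$$S_n\ge100\Lambda\|v^n\|^2.$$
Within block $n$ we have $|\partial_iD(\mu^n)+e_i(t)|\le E_i^n$. So, by Lemma 3(a),
$$D(\mu^{n+1})-D(\mu^n)\le-S_n+\|v^n\|\,\|E^n\|_*+2\Lambda\|v^n\|^2.$$
Put $X_n=\sum_{j\le n}2^{j-n}\|v^j\|^2$ and $X_{-1}=0$, so that $\|v^n\|^2=X_n-X_{n-1}/2$. Since $\|v^n\|$ is bounded, (5) implies
$$\|v^n\|\,\|E^n\|_*\le Ce^{-2n}+17\Lambda\|v^n\|^2+8.5\Lambda X_n.$$
Let $D^*=\inf_{\mu\ge0}D(\mu)$, which is finite by weak duality. Define $G_n=D(\mu^n)-D^*+15\Lambda X_{n-1}\ge0$. The last three displays give
$$G_{n+1}\le G_n-\tfrac12S_n-6\Lambda X_n+Ce^{-2n}.\tag{12}$$
Thus $G_n$ converges, and $\sum S_n$ and $\sum X_n$ are finite. It follows that $v^n\to0$, $E^n\to0$, and $D(\mu^n)$ converges.

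*2) Convergence of the power prices:* Let $\bar\mu$ be a limit point of $\mu^n$, and let $\mathcal A=\{i:\partial_iD(\bar\mu)=0\}$. Take any sufficiently small $\rho>0$. Within distance $2\rho$ of $\bar\mu$, we have $|\partial_iD|\ge2\delta$ for all $i\notin\mathcal A$ and some $\delta>0$. In the same neighborhood, integrating Lemma 3(b) gives
$$\frac\beta2\sum_{i\in\mathcal A}(\mu_i-\bar\mu_i)^2\le D(\mu)-D(\bar\mu)-\sum_{i\notin\mathcal A}\partial_iD(\bar\mu)(\mu_i-\bar\mu_i).\tag{13}$$

Suppose the sequence is outside the $\rho$-ball around $\bar\mu$ infinitely often. Let $n\to\infty$ along a subsequence with $\mu^n\to\bar\mu$, and let $n'$ be the first later index outside the ball. For large $n$, the point $\mu^{n'}$ is within $2\rho$ of $\bar\mu$. Also $|e_i(t)|\ge\delta$ for $i\notin\mathcal A$ in blocks $n,\dots,n'-1$, so
$$|\mu_i^{n'}-\mu_i^n|\le\delta^{-1}\sum_{j\ge n}S_j\to0\qquad(i\notin\mathcal A).$$
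Since $D(\mu^{n'})\to D(\bar\mu)$, inequality (13) forces $\mu^{n'}\to\bar\mu$, a contradiction. As $\rho$ was arbitrary, $\mu(t)\to\bar\mu$. Hence $p(t)\to\hat p(\bar\mu)$, and the interference prices converge by continuity.

*3) Optimality:* We have $e_i(t)\to-\partial_iD(\bar\mu)$. By condition (a), a positive limit would make $\mu_i(t)$ unbounded, and a negative limit makes $\mu_i(t)$ eventually zero. So $\hat p(\bar\mu)$ is feasible and satisfies complementary slackness. For every feasible $p$,
$$u_{\rm tot}(p)\le L(p,\bar\mu)\le D(\bar\mu)=u_{\rm tot}(\hat p(\bar\mu)).$$
By Lemma 1(c), equality requires $p=\hat p(\bar\mu)$. This is therefore the unique solution, and $D(\bar\mu)=D^*$.

*4) Rate:* Suppose each user's step sizes sum to at least $\underline\kappa>0$ in every block. Put $R_i=|\min\{\mu_i^n,\partial_iD(\mu^n)\}|$.

If $|\partial_iD(\mu^n)|>E_i^n$, then $e_i(t)$ keeps one sign in block $n$. In that case either $\mu_i$ falls to zero, so that $v_i^n=\mu_i^n\ge R_i$, or $v_i^n\ge\underline\kappa(|\partial_iD(\mu^n)|-E_i^n)$. Thus in all cases
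$$R_i\le E_i^n+\max\{1,1/\underline\kappa\}\,v_i^n.$$

For large $n$, we have $\mu_i^n=\bar\mu_i=0$ when $i\notin\mathcal A$. For $i\in\mathcal A$,
$$\partial_iD(\mu^n)(\mu_i^n-\bar\mu_i)\le CR_i\|\mu^n-\bar\mu\|.$$
This is immediate if $R_i=|\partial_iD(\mu^n)|$. Otherwise $R_i=\mu_i^n\le\partial_iD(\mu^n)$, and the left side is at most $R_i\,\partial_iD(\mu^n)$. Lemma 3(a) and $\partial_iD(\bar\mu)=0$ then give the bound.

Sum over $i\in\mathcal A$, and use Lemma 3(b) and (5), to obtain
$$\|\mu^n-\bar\mu\|^2\le C\max_iR_i^2\le C(X_n+e^{-2n}).$$
Also $D(\mu^n)-D^*\le2\Lambda\|\mu^n-\bar\mu\|^2$ and $X_{n-1}\le2X_n$. Hence $G_n\le C(X_n+e^{-2n})$.

For large $n$, (12) now gives $G_{n+1}\le(1-c)G_n+Ce^{-2n}$ with some $c\in(0,1)$. So $G_n$, $X_n$, $E^n$ and $\mu^n-\bar\mu$ decay geometrically. By Lemma 1(c), so does the error in the powers. ∎

### F. Proof of Theorem 2

Use a symmetric initialization and symmetric updates, so that all powers equal $p$ and both power prices equal $\mu$. A *cycle of length $j$* consists of $j$ slots. In each slot the power prices are updated. At the end of the last slot the interference prices are updated, and then the powers. Any sequence of cycles of length at most $\tau$ is a $\tau$-bounded schedule.

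Put $h=\Lambda-1$ and $\sigma=2/(\Lambda+1)$. When no clipping or projection occurs, a cycle acts by
$$\mu^+=\mu+j\kappa(2p-1),\qquad p^+=\Big(\frac h{1+hp}+\mu^+\Big)^{-1}.\tag{14}$$
Its fixed point is $p=1/2$, $\mu=2\sigma>0$. Sufficiently near this point no clipping or projection occurs.

For a constant $g\ge1$ to be chosen, put $\omega=g\sigma$ and $\kappa=2\omega^2/\tau$, so that $C_0=8g^2$. Use the coordinates
$$x=\Big(2p-1,\ \frac{\mu-2\sigma}{2\omega}\Big).$$
With $\lambda=j/\tau$, the Jacobian of (14) at $x=0$ is
$$\begin{pmatrix}(1-\sigma)^2-\lambda\omega^2&-\omega\\ \lambda\omega&1\end{pmatrix}=\mathrm{Id}+\omega H_\lambda+O(\omega^2),\qquad H_\lambda=\begin{pmatrix}-2/g&-1\\ \lambda&0\end{pmatrix}.$$
Its determinant is $(1-\sigma)^2>0$. For bounded $s$, a run of $\lfloor s/\omega\rfloor$ such cycles has Jacobian $e^{sH_\lambda}+O(\omega)$, uniformly in $\lambda\in[0,1]$.

We use the lengths $\tau$ and $\lfloor\tau/2\rfloor$. From now on let $\lambda=\lfloor\tau/2\rfloor/\tau\in[1/3,1/2]$, and set $Y_\alpha=\exp\big(\pi H_\alpha/(2\sqrt\alpha)\big)$ for $\alpha\in\{1,\lambda\}$. As $g\to\infty$, uniformly in $\lambda$,
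$$Y_\lambda Y_1\to-\operatorname{diag}(\lambda^{-1/2},\lambda^{1/2}),\qquad Y_1Y_\lambda\to-\operatorname{diag}(\lambda^{1/2},\lambda^{-1/2}).$$
For every $x$, one of these limits multiplies $\|x\|_\infty$ by $\lambda^{-1/2}\in[\sqrt2,\sqrt3]$.

We make three choices, using the operator norm induced by $\|\cdot\|_\infty$:

1. Fix $g$ so that both products are within $0.05$ of their limits.
2. Fix $s_0$ with $\|e^{s_0H_1}\|\le1/4$. This is possible because $H_1$ has negative trace and positive determinant.
3. Fix $\Lambda_0$ so that, for $\Lambda\ge\Lambda_0$, the runs of cycles corresponding to $Y_\lambda Y_1$, $Y_1Y_\lambda$ and $e^{s_0H_1}$ have Jacobians within $0.05$ of these matrices.

None of these choices depends on $\tau$.

Let $\Phi_1,\Phi_2,\Phi_3$ be the nonlinear maps of the three runs. They are smooth near 0 and have invertible Jacobians there. So there are $\delta>0$ and $c\in(0,1)$ such that, whenever $\|x\|_\infty\le\delta$:

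- no clipping or projection occurs during any of the runs;
- at least one of $\Phi_1(x),\Phi_2(x)$ has norm between $\|x\|_\infty$ and $2\|x\|_\infty$;
- $c\|x\|_\infty\le\|\Phi_3(x)\|_\infty\le\|x\|_\infty$.

Start with $\|x\|_\infty=\delta/2$. When $\|x\|_\infty\le\delta/2$, use a run given by the second property. Otherwise use $\Phi_3$. This defines a $\tau$-bounded schedule on which $c\delta/2\le\|x\|_\infty\le\delta$ after every run.

Suppose $p$ converged. Since $\mu$ stays bounded and is never projected, the limit would be $1/2$. The second equation of (14) would then give $\mu\to2\sigma$ at the ends of cycles, and so $x\to0$. This is a contradiction. ∎

For the comparison in Sect. IV, let the powers settle at a fixed $\mu$. Differentiating the second equation of (14) at $\mu=2\sigma$ gives $d\hat p/d\mu=-1/(8\sigma-4\sigma^2)$. The power price map then has slope $1-\kappa/(4\sigma-2\sigma^2)$, which is below $-1$ when $\kappa\ge8\sigma=16/(\Lambda+1)$.

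## References

[1] J. Huang, R. A. Berry, and M. L. Honig, "Distributed interference compensation for wireless networks," *IEEE J. Sel. Areas Commun.*, vol. 24, no. 5, 2006.

[2] M. Chiang, "Balancing transport and physical layers in wireless multihop networks: Jointly optimal congestion control and power control," *IEEE J. Sel. Areas Commun.*, vol. 23, no. 1, 2005.

[3] C. Shi, R. A. Berry, and M. L. Honig, "Monotonic convergence of distributed interference pricing in wireless networks," in *IEEE ISIT*, 2009.

[4] G. Scutari, F. Facchinei, P. Song, D. P. Palomar, and J.-S. Pang, "Decomposition by partial linearization: Parallel optimization of multi-agent systems," *IEEE Trans. Signal Process.*, vol. 62, no. 3, 2014.

[5] S. Wesemann and G. Fettweis, "Distributed asynchronous optimization framework for the MISO interference channel," arXiv:1404.3525, 2014.

[6] A. Khan, "The interference-conjugate transform: The tightest interference-linear surrogate for power control, scheduling and beamforming in wireless networks," arXiv:2610.37794, 2026.

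[7] S. H. Low and D. E. Lapsley, "Optimization flow control, I: Basic algorithm and convergence," *IEEE/ACM Trans. Netw.*, vol. 7, no. 6, 1999.

[8] M. Bianchi, W. Ananduta, and S. Grammatico, "The distributed dual ascent algorithm is robust to asynchrony," arXiv:2105.01372, 2021.

[9] Y. Su, Z. Wang, M. Cao, M. Jia, and F. Liu, "Convergence analysis of dual decomposition algorithm in distributed optimization: Asynchrony and inexactness," arXiv:2103.02784, 2021.

[10] M. T. Hale, A. Nedić, and M. Egerstedt, "Asynchronous multi-agent primal-dual optimization," arXiv:1606.01993, 2016.

[11] K. R. Hendrickson and M. T. Hale, "Totally asynchronous primal-dual convex optimization in blocks," arXiv:2107.10338, 2021.

[12] X. Lin and N. B. Shroff, "Utility maximization for communication networks with multipath routing," *IEEE Trans. Autom. Control*, vol. 51, no. 5, 2006.

[13] A. Proutiere, Y. Yi, T. Lan, and M. Chiang, "Resource allocation over network dynamics without timescale separation," in *IEEE INFOCOM*, 2010.

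[14] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*, Prentice Hall, 1989.

[15] D. Angeli and E. D. Sontag, "Monotone control systems," *IEEE Trans. Autom. Control*, vol. 48, no. 10, 2003.

[16] M. Bianchi and F. Dörfler, "Online feedback optimization for monotone systems without timescale separation," arXiv:2506.16564, 2025.

[17] P. Tseng, "On the rate of convergence of a partially asynchronous gradient projection algorithm," *SIAM J. Optim.*, vol. 1, no. 4, 1991.

[18] D. Liberzon, *Switching in Systems and Control*, Birkhäuser, 2003.
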